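\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Strong Convergence of Quantile-Based Policy Optimization\\
using a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-based reinforcement learning (RL) seeks a policy whose cumulative
reward has the largest quantile at a prescribed level. Jiang, Hu, and Peng
introduced a two-timescale algorithm for this problem, Quantile-Based Policy
Optimization (QPO), and proved its almost sure convergence by the ordinary
differential equation (ODE) method. We give a short, elementary proof under the
same assumptions. The quantile error and the parameter error are placed in one
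vector, which eventually has an inward drift outside any fixed ball around the
origin. The convergence theorem for nonnegative supermartingales, applied to the
squared distance from that ball, then finishes the proof. No ODE, stochastic
approximation theorem, or preliminary boundedness argument is needed.
\end{abstract}

\section{INTRODUCTION}

A policy with a good average reward can still produce rare, severe losses. In
applications such as investment and inventory control, it is therefore natural
to rank policies by a quantile of the cumulative reward. The gradient of this
objective depends on the quantile itself, which has to be learned while the
policy changes. The QPO algorithm of \citet{JHP23} does so with two stochastic
approximation (SA) recursions: a fast one for the quantile and a slow, projected
one for the policy parameter.

The main theorem of that paper (Theorem 2 there) states that QPO converges to the
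optimal solution with probability one (w.p.1). Its proof establishes the global
stability of a fast ODE and of a projected slow ODE, bounds the quantile
estimates by a case analysis of their excursions, and controls two noise
martingales. These results are then passed to a projected form of the
two-timescale theorem of \citet{Borkar97}, which carries out the comparison
between the recursions and the ODEs. We know of no other proof of the theorem.
Martingale proofs exist for other two-timescale schemes, but those we know require
stability properties that QPO does not have (Section \ref{sec:rw-mart}).

In this paper, we work directly with the recursions. The obstacle to a direct
argument lies near the solution, where the restoring force is weak and may be
outweighed by the movement of the target quantile. We avoid it by ignoring all
errors of norm at most $\varepsilon$. For a larger error there are two cases. If
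the quantile estimate is accurate, then the policy update points toward the
optimum on average. If it is inaccurate, then the quantile update dominates all
other terms, because its step-size is much larger. Our contributions are the
following.
\begin{itemize}
\item We prove the convergence theorem from one drift inequality. The only limit
theorem for stochastic processes that we use is the convergence of nonnegative
supermartingales.
\item We keep the full scope of the theorem. The parameter set is any compact
convex set, the optimum may lie on its boundary, and no condition is added on the
curvature of the objective or on the step-sizes.
\item We show that the reward density is positive at the quantile. The original
proof uses this fact tacitly, and it turns out to follow from the stated
assumptions.
\end{itemize}

Section \ref{sec:rw} discusses earlier work, and Section \ref{sec:pf} sets up the
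problem. Section \ref{sec:qpo} presents the algorithm, two lemmas, and the
theorem, and Section \ref{sec:con} concludes. Complete proofs are in Appendix
\ref{app}.

\section{RELATED WORK}\label{sec:rw}

\subsection{Quantile Optimization by the ODE Method}
\citet{HPZZ22} developed a three-timescale SA method for quantile optimization,
from which QPO takes its quantile recursion. QPO first appeared in
\citet{JHP22}, whose arXiv version contains the proof outlined above. ODE
arguments also underlie the strong convergence results for black-box quantile
optimization \citep{HSF23} and for distortion risk measures \citep{JHHP25}.
Projection complicates this method, since the limiting vector field can be
discontinuous at the boundary. \citet{SBM26} handle the discontinuity with the
Skorokhod map, assuming a polyhedral constraint set and a contractive fast map.

\subsection{Martingale Methods for Two-Timescale SA}\label{sec:rw-mart}
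The arguments closest to ours are those of \citet{Doan20} and \citet{Vid26}. Both
combine the tracking error of the fast iterate and the error of the slow iterate
in one Lyapunov function, and then apply the theorem of \citet{RS71}. We follow
this plan. Their results concern unprojected recursions. Doan assumes strong
monotonicity on both timescales and, in our notation,
$\sum_k\gamma_k^2/\beta_k<\infty$. Vidyasagar assumes global exponential
stability of both subsystems. The mean quantile update of QPO is a bounded
function on $\R$, so it satisfies neither stability hypothesis. The same two
errors, and the Lipschitz estimate for the moving quantile, also appear in the
rate analysis of \citet{JHP23}, under further assumptions on the density and the
Hessian.

\subsection{Attraction to a Ball}
The idea of requiring progress only outside a small ball goes back to
\citet{Dvo56}; see also \citet{DS59} and \citet{Venter66}. A Lyapunov function
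that vanishes on a ball and grows quadratically outside it is used by
\citet{Bottou98} to confine stochastic gradient iterates. These devices are thus
classical. What we add is the observation (Lemma \ref{lem:drift}) that they apply
to the joint error of QPO, for a ball of any radius.

\section{Problem Formulation \& Preliminaries}\label{sec:pf}

\subsection{Markov Decision Process}
We use the model of \citet{JHP23}. Let $\Theta\subset\R^m$ be nonempty, compact
and convex, with diameter $d$. In a Markov decision process with horizon $T$ and
transition law $p$, a policy $\pi(\cdot|\cdot;\theta)$, $\theta\in\Theta$,
generates a trajectory $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$ with density
\[
\Pi(\tau;\theta)=p(s_0)\prod_{t=0}^{T-1}\pi(a_t|s_t;\theta)\,p(s_{t+1}|s_t,a_t).
\]
Write $R=U(\tau)$ for the discounted cumulative reward and $F(r;\theta)$ for its
distribution function. The symbol $\nabla_\theta F$ always means the partial
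gradient in the second argument. Norms are Euclidean, and $\varphi$ is the
Euclidean projection onto $\Theta$, which is nonexpansive. If $\Theta$ has empty
interior, we take gradients within its affine hull. This does not alter the
algorithm, since $\varphi$ discards components orthogonal to that hull.

\subsection{Quantile-Based Criterion}
For $a\in(0,1)$, let $q(a;\theta)=\inf\{r:F(r;\theta)\ge a\}$. Fix a level
$\alpha\in(0,1)$ and abbreviate $q(\theta)=q(\alpha;\theta)$. The problem is
\begin{equation}\label{eq:prob}
\max_{\theta\in\Theta}q(\theta).
\end{equation}
We retain the two standing conventions of \citet[Section 3.3]{JHP23}. First,
$F(\cdot;\theta)$ has a continuous derivative $f(\cdot;\theta)$. Second,
$q(\theta)=F^{-1}(\alpha;\theta)$, that is, $q(\theta)$ is the only root of
$F(\cdot;\theta)=\alpha$.

\section{Quantile-Based Policy Optimization}\label{sec:qpo}

\subsection{The Two-Timescale Algorithm}
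QPO starts from given points $q_0\in\R$ and $\theta_0\in\Theta$. Let
$\F_k=\sigma(\tau_0,\dots,\tau_{k-1})$. At step $k$, the algorithm draws a
trajectory $\tau_k$ whose conditional density given $\F_k$ is
$\Pi(\cdot;\theta_k)$, and sets
\begin{align}
q_{k+1}&=q_k+\beta_k\bigl(\alpha-\mathbf 1\{U(\tau_k)\le q_k\}\bigr),\label{eq:q}\\
\theta_{k+1}&=\varphi(\theta_k+\gamma_kD_k),\label{eq:theta}
\end{align}
where $D_k=D(\tau_k;\theta_k,q_k)$ and
\[
D(\tau;\theta,r)=-\mathbf 1\{U(\tau)\le r\}
\sum_{t=0}^{T-1}\nabla_\theta\log\pi(a_t|s_t;\theta).
\]

\subsection{Strong Convergence of QPO}
The following are Assumptions 1--4 of \citet{JHP23}.

\begin{assumption}\label{a1}
At every level $a\in(0,1)$, the function $q(a;\cdot)$ belongs to $C^1(\Theta)$.
\end{assumption}

\begin{assumption}\label{a2}
The map $\nabla_\theta F$ is Lipschitz on $\R\times\Theta$.
\end{assumption}

\begin{assumption}\label{a3}
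The step-sizes are positive numbers with
$\sum_k\beta_k=\sum_k\gamma_k=\infty$,
$\sum_k(\beta_k^2+\gamma_k^2)<\infty$, and $\gamma_k/\beta_k\to0$.
\end{assumption}

\begin{assumption}\label{a4}
The constant $C_D=T\sup_{a,s,\theta}\|\nabla_\theta\log\pi(a|s;\theta)\|$ is
finite.
\end{assumption}

The design of QPO rests on two standard identities, which we verify in the
appendix for completeness. The first is the likelihood-ratio formula
\begin{equation}\label{eq:lr}
\E_{\tau\sim\Pi(\cdot;\theta)}[D(\tau;\theta,r)]=-\nabla_\theta F(r;\theta).
\end{equation}
Since $\|D\|\le C_D$, it gives $\|\nabla_\theta F\|\le C_D$. The second is the
quantile sensitivity formula \citep[see, e.g.,][]{FHH09}
\begin{equation}\label{eq:sens}
\nabla_\theta F(q(a;\theta);\theta)=-f(q(a;\theta);\theta)\,\nabla_\theta q(a;\theta),
\qquad a\in(0,1).
\end{equation}
Equation (4) of \citet{JHP23} divides by the density in \eqref{eq:sens} at
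$a=\alpha$. Our first lemma justifies this division. A reader who grants it, as
the original proof does, can skip the lemma and needs Assumption \ref{a1} only at
level $\alpha$.

\begin{lemma}\label{lem:pos}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, either $q(\cdot)$ is constant
on $\Theta$, or $f(q(\theta);\theta)>0$ for all $\theta\in\Theta$.
\end{lemma}

Now let $q(\cdot)$ be strictly concave, and let $\theta^*$ be the unique solution
of \eqref{eq:prob}. This hypothesis is printed as ``strictly convex'' in
\citet{JHP23}, but concavity is what is meant: the problem is a maximization, and
the proof of their Lemma 2 uses the gradient inequality for concave functions.
Appendix \ref{app:convex} shows that the literal reading would be false.

Define the tracking error, the joint error, and the joint step by
\[
\zeta_k=q_k-q(\theta_k),\qquad
X_k=(\zeta_k,\ \theta_k-\theta^*),\qquad
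H_k=(\zeta_{k+1}-\zeta_k,\ \gamma_kD_k).
\]
Put $M=C_D\max_{\theta\in\Theta}\|\nabla q(\theta)\|$ and
$b_k=\beta_k+(M+C_D)\gamma_k$, so that $\sum_kb_k^2<\infty$. The next lemma says
that the steps are small and that, outside any fixed ball, they eventually point
inward on average.

\begin{lemma}\label{lem:drift}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $q(\cdot)$ be strictly concave.
Then
\begin{equation}\label{eq:step}
\|X_{k+1}\|\le\|X_k+H_k\|\quad\text{and}\quad\|H_k\|\le b_k.
\end{equation}
Moreover, for each $\varepsilon>0$ there are deterministic $\delta>0$ and $k_0$
such that, for all $k\ge k_0$,
\begin{equation}\label{eq:drift}
\E[X_k^\top H_k\mid\F_k]\le-\delta\gamma_k
\quad\text{on the event }\{\|X_k\|>\varepsilon\}.
\end{equation}
\end{lemma}

By Lemma \ref{lem:drift}, the squared distance from $X_k$ to the ball of radius
$\varepsilon$ is eventually a supermartingale, up to the summable terms $b_k^2$.
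This yields the main result.

\begin{theorem}[{\citealp[Theorem 2]{JHP23}}]\label{th:main}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $q(\alpha;\cdot)$ be strictly
concave on $\Theta$. Then the iterates \eqref{eq:q}--\eqref{eq:theta} satisfy
$(q_k,\theta_k)\to(q(\alpha;\theta^*),\theta^*)$ w.p.1.
\end{theorem}

The ball is what allows every step-size schedule in Assumption \ref{a3}. In the
usual estimate for $\|X_k\|^2$, the moving quantile contributes a term of order
$\gamma_k|\zeta_k|$, against a restoring term of order $\beta_k\zeta_k^2$. This
leaves a remainder of order $\gamma_k^2/\beta_k$, which is not summable for the
admissible choice $\beta_k=(k+1)^{-0.6}$, $\gamma_k=(k+1)^{-0.7}$. Inequality
\eqref{eq:drift} has no such remainder.

\section{Conclusions}\label{sec:con}
We have derived the strong convergence of QPO from one drift inequality and the
supermartingale convergence theorem. Boundedness of the quantile estimates,
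tracking of the moving quantile, and convergence of the policy parameter are
obtained together, and the projection enters only through its nonexpansiveness.
The argument also shows that two hypotheses can be relaxed. In Assumption
\ref{a2}, continuity is enough. Strict concavity can be replaced by the condition
that $(\theta^*-\theta)^\top\nabla q(\theta)>0$ for all $\theta\ne\theta^*$.
Because $\delta$ comes from compactness, the proof gives no rate of convergence.

\begin{thebibliography}{99}

\bibitem[Borkar(1997)]{Borkar97}
Borkar VS (1997) Stochastic approximation with two time scales.
\emph{Systems \& Control Letters} 29(5):291--294.

\bibitem[Bottou(1998)]{Bottou98}
Bottou L (1998) Online algorithms and stochastic approximations. Saad D, ed.,
\emph{Online Learning and Neural Networks} (Cambridge University Press).

\bibitem[Derman and Sacks(1959)]{DS59}
Derman C, Sacks J (1959) On Dvoretzky's stochastic approximation theorem.
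\emph{Annals of Mathematical Statistics} 30(2):601--606.

\bibitem[Doan(2020)]{Doan20}
Doan TT (2020) Nonlinear two-time-scale stochastic approximation: Convergence and
finite-time performance. arXiv:2011.01868.

\bibitem[Durrett(2019)]{Durrett19}
Durrett R (2019) \emph{Probability: Theory and Examples}, 5th ed.
(Cambridge University Press).

\bibitem[Dvoretzky(1956)]{Dvo56}
Dvoretzky A (1956) On stochastic approximation. \emph{Proceedings of the Third
Berkeley Symposium on Mathematical Statistics and Probability}, vol.~I, 39--55.

\bibitem[Fu et~al.(2009)]{FHH09}
Fu MC, Hong LJ, Hu JQ (2009) Conditional Monte Carlo estimation of quantile
sensitivities. \emph{Management Science} 55(12):2019--2027.

\bibitem[Hu et~al.(2022)]{HPZZ22}
Hu J, Peng Y, Zhang G, Zhang Q (2022) A stochastic approximation method for
simulation-based quantile optimization. \emph{INFORMS Journal on Computing}
34(6):2889--2907.

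\bibitem[Hu et~al.(2023)]{HSF23}
Hu J, Song M, Fu MC (2023) Quantile optimization via multiple timescale local
search for black-box functions. arXiv:2308.07607.

\bibitem[Jiang et~al.(2025)]{JHHP25}
Jiang J, Heidergott B, Hu J, Peng Y (2025) Stochastic approximation methods for
distortion risk measure optimization. arXiv:2510.04563.

\bibitem[Jiang et~al.(2022)]{JHP22}
Jiang J, Hu J, Peng Y (2022) Quantile-based policy optimization for reinforcement
learning. arXiv:2201.11463.

\bibitem[Jiang et~al.(2023)]{JHP23}
Jiang J, Hu J, Peng Y (2023) Quantile-based deep reinforcement learning using
two-timescale policy gradient algorithms. arXiv:2305.07248.

\bibitem[Robbins and Siegmund(1971)]{RS71}
Robbins H, Siegmund D (1971) A convergence theorem for non negative almost
supermartingales and some applications. Rustagi JS, ed., \emph{Optimizing Methods
in Statistics} (Academic Press), 233--257.

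\bibitem[Singh et~al.(2026)]{SBM26}
Singh R, Borkar VS, Moulines E (2026) Finite-time concentration and convergence
rates for projected two-time-scale stochastic approximation with Markov noise.
arXiv:2609.34791.

\bibitem[Venter(1966)]{Venter66}
Venter JH (1966) On Dvoretzky stochastic approximation theorems.
\emph{Annals of Mathematical Statistics} 37(6):1534--1544.

\bibitem[Vidyasagar(2026)]{Vid26}
Vidyasagar M (2026) Convergence of two time-scale stochastic approximation:
A martingale approach. arXiv:2603.14481.

\end{thebibliography}

\appendix
\section{Supplements for Section \ref{sec:qpo}}\label{app}

\subsection{Proofs of the Preliminary Facts}

\begin{proof}[Verification of \eqref{eq:lr} and \eqref{eq:sens}]
By Assumption \ref{a4}, $\sum_t\log\pi(a_t|s_t;\cdot)$ is $C_D$-Lipschitz on the
convex set $\Theta$. Hence, with $\kappa=e^{dC_D}$,
\begin{equation}\label{eq:ratio}
\kappa^{-1}\Pi(\tau;\theta')\le\Pi(\tau;\theta)\le\kappa\,\Pi(\tau;\theta'),
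\qquad\theta,\theta'\in\Theta.
\end{equation}
In particular, $\|\nabla_\theta\Pi(\tau;\theta)\|\le C_D\kappa\,\Pi(\tau;\theta_0)$.
We may therefore differentiate
$F(r;\theta)=\int\mathbf 1\{U(\tau)\le r\}\Pi(\tau;\theta)\,d\tau$ under the
integral sign, which gives \eqref{eq:lr}. Since $\partial F/\partial r$ exists
and $\nabla_\theta F$ is jointly continuous, $F$ is differentiable, and hence
continuous, as a function of $(r,\theta)$. The chain rule applied to
$F(q(a;\theta);\theta)=a$ gives \eqref{eq:sens}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pos}]
Suppose that $r=q(\theta')$ and $f(r;\theta')=0$. Under $\theta'$, we have
$P(R>r)>0$, and $P(r-w<R\le r)$ is positive for $w>0$ and is $o(w)$ as
$w\downarrow0$. By \eqref{eq:ratio}, the same holds under any $\theta\in\Theta$.
Thus the level $a=F(r;\theta)$ lies in $(0,1)$, and we have $q(a;\theta)=r$ and
$f(r;\theta)=0$. Now \eqref{eq:sens} gives $\nabla_\theta F(r;\theta)=0$. Since
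$\theta$ is arbitrary and $\Theta$ is convex, $F(r;\cdot)$ is constant, with
value $F(r;\theta')=\alpha$. So $a=\alpha$ and $q(\theta)=r$ for every $\theta$.
\end{proof}

\subsection{Proofs in ``Strong Convergence of QPO''}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Nonexpansiveness of $\varphi$ gives
$\|\theta_{k+1}-\theta^*\|\le\|\theta_k-\theta^*+\gamma_kD_k\|$, which is the
first part of \eqref{eq:step}. It also gives
$\|\theta_{k+1}-\theta_k\|\le C_D\gamma_k$, so that
\[
\zeta_{k+1}-\zeta_k=\beta_k\bigl(\alpha-\mathbf 1\{U(\tau_k)\le q_k\}\bigr)+e_k,
\qquad |e_k|=|q(\theta_k)-q(\theta_{k+1})|\le M\gamma_k.
\]
The second part of \eqref{eq:step} follows. Next, $\zeta_ke_k\le M\gamma_k|\zeta_k|$,
and $F(q_k;\theta_k)-\alpha$ has the same sign as $\zeta_k$. Together with
\eqref{eq:lr}, these facts yield
\begin{equation}\label{eq:key}
\E[X_k^\top H_k\mid\F_k]\le
-\beta_k|\zeta_k|\,|F(q_k;\theta_k)-\alpha|-\gamma_k\,h(\zeta_k,\theta_k),
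\end{equation}
where
\[
h(z,\theta)=(\theta-\theta^*)^\top\nabla_\theta F(q(\theta)+z;\theta)-M|z|.
\]
The function $h$ is continuous. For $\theta\ne\theta^*$, formula \eqref{eq:sens},
strict concavity, and Lemma \ref{lem:pos} give
\[
h(0,\theta)=f(q(\theta);\theta)\,(\theta^*-\theta)^\top\nabla q(\theta)
\ge f(q(\theta);\theta)\bigl(q(\theta^*)-q(\theta)\bigr)>0.
\]
Consequently, there is a $\delta>0$ such that
\begin{equation}\label{eq:delta}
h(z,\theta)\ge\delta\quad\text{whenever }|z|\le\delta
\text{ and }\|(z,\theta-\theta^*)\|\ge\varepsilon.
\end{equation}
Otherwise, as $\Theta$ is compact, counterexamples for $\delta=1/n$ would have a
limit point $(0,\theta)$ with $\|\theta-\theta^*\|\ge\varepsilon$ and
$h(0,\theta)\le0$. Suppose now that $\|X_k\|>\varepsilon$.

\emph{Case 1: $|\zeta_k|\le\delta$.} Drop the first term on the right side of
\eqref{eq:key} and apply \eqref{eq:delta}. This gives \eqref{eq:drift}.

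\emph{Case 2: $|\zeta_k|>\delta$.} Since $F(\cdot;\theta_k)$ is nondecreasing,
\[
|F(q_k;\theta_k)-\alpha|\ge
c:=\min_{\theta\in\Theta,\ z=\pm\delta}|F(q(\theta)+z;\theta)-\alpha|.
\]
Here $c>0$ by continuity, compactness, and uniqueness of the root $q(\theta)$.
Also, $-h(\zeta_k,\theta_k)\le dC_D+M|\zeta_k|\le K|\zeta_k|$ with
$K=M+dC_D/\delta$. Since $\gamma_k/\beta_k\to0$, we can choose $k_0$ such that
$c\beta_k\ge(K+1)\gamma_k$ for all $k\ge k_0$. For these $k$, the right side of
\eqref{eq:key} is at most $-|\zeta_k|(c\beta_k-K\gamma_k)\le-\delta\gamma_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $\varepsilon>0$, take $\delta$ and $k_0$ from Lemma \ref{lem:drift}, and
define the $\F_k$-measurable variables
\[
Y_k=\max\{\|X_k\|-\varepsilon,\,0\},\qquad t_k=\frac{Y_k}{Y_k+\varepsilon}.
\]
Then $\|t_kX_k\|=Y_k$ and $\|(1-t_k)X_k\|\le\varepsilon$. By \eqref{eq:step} and
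the triangle inequality, $\|X_{k+1}\|\le\varepsilon+\|t_kX_k+H_k\|$, so
$Y_{k+1}\le\|t_kX_k+H_k\|$. We square this inequality and apply \eqref{eq:drift},
noting that $t_k=0$ unless $\|X_k\|>\varepsilon$. The result is
\[
\E[Y_{k+1}^2\mid\F_k]\le Y_k^2-2\delta\gamma_kt_k+b_k^2,\qquad k\ge k_0.
\]
Each $Y_k$ is a bounded random variable by \eqref{eq:step}. Hence, as in
\citet{RS71},
\[
S_k=Y_k^2+2\delta\sum_{i=k_0}^{k-1}\gamma_it_i+\sum_{i=k}^{\infty}b_i^2,
\qquad k\ge k_0,
\]
is a nonnegative supermartingale. Every nonnegative supermartingale has a finite
limit w.p.1 \citep[Theorem 4.2.12]{Durrett19}. On the event that $S_k$ has one,
$\sum_i\gamma_it_i<\infty$, so $Y_k$ converges, and so does $t_k$. Because
$\sum_i\gamma_i=\infty$, the limit of $t_k$ is zero, and thus $Y_k\to0$.

We have shown that $\limsup_k\|X_k\|\le\varepsilon$ w.p.1. Taking
$\varepsilon=1,1/2,1/3,\dots$ gives $X_k\to0$ w.p.1. Therefore
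$\theta_k\to\theta^*$ and $q_k=q(\theta_k)+\zeta_k\to q(\theta^*)$ w.p.1.
\end{proof}

\subsection{The Concavity Hypothesis}\label{app:convex}
Take $T=1$, two actions $0$ and $1$, and $\pi(1|s;\theta)=\frac12+\theta^2$ on
$\Theta=[0,\ell]$, where $0<\ell\le\frac12$. Let the reward be the next state
$s_1\sim\mathcal N(a_0,1)$. With $\Phi$ the standard normal distribution function,
\[
F(r;\theta)=\bigl(\tfrac12-\theta^2\bigr)\Phi(r)
+\bigl(\tfrac12+\theta^2\bigr)\Phi(r-1).
\]
Assumptions \ref{a2} and \ref{a4} hold by inspection. By the implicit function
theorem, $q(a;\theta)=Q_a(\theta^2)$ for a smooth function $Q_a$ with $Q_a'>0$, so
Assumption \ref{a1} holds as well. Since $q''(0)=2Q_\alpha'(0)>0$, the objective
is strictly convex when $\ell$ is small, and its unique maximizer is $\ell$.
However, $\nabla_\theta\log\pi$ vanishes at $\theta=0$, so QPO started from
$\theta_0=0$ has $\theta_k=0$ for all $k$. Theorem \ref{th:main} would therefore
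fail with ``convex'' in place of ``concave''.

\end{document}
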